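\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage{titlesec}
\titleformat*{\subsection}{\normalsize\bfseries}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{On the Complexity of the Compatibility Problem for Arbitrary Patterns of Conditional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper is motivated by the question of which probabilistic models can be checked for coherence.
A model over several variables typically supplies a list of conditionals $p(x_A|x_B)$,
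which need not be compatible with any joint distribution.
When conditionals are encoded as arithmetic circuits,
compatibility of the pair $p(x|y)$, $p(y|x)$ is known to be PSPACE-complete.
We classify every finite pattern of conditionals and marginals.
A polynomial-time test on the pattern places its compatibility problem in one of three cases:
in the counting hierarchy, PSPACE-complete, or EXP-complete.
Patterns in the last case, which include the pair $p(x)$, $p(x|y)$, are unconditionally intractable.
For conditionals encoded as tables, the same test shows that every pattern is either in NC or P-complete.
The main boundary also has an algebraic meaning:
on one side, compatibility can be decided by testing polynomial equations,
and on the other, inequalities are unavoidable.
This extends Vorob'ev's acyclicity criterion from marginals to conditionals.
We close with consequences for the design of probabilistic models.
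\end{abstract}

\section{Introduction}

A joint distribution over a set of variables $V$ determines a conditional $p(x_A|x_B)$
for each pair of disjoint sets $A,B\subseteq V$.
Many models instead specify a selection of these conditionals directly.
A masked model predicts hidden parts of its input from visible parts,
and a multimodal model translates between certain pairs of modalities.
We call the list of pairs $(A,B)$ the \textit{pattern} of the model.
The compatibility problem asks whether one joint agrees with all the given conditionals
\citep{arnold1989}.

Any instance can be solved as a linear program \citep{arnold2004},
but better criteria are known for special patterns.
When every conditional involves all the variables,
compatibility is described by binomial equations \citep{slavkovic2006,morton2013}.
When only marginals are given, agreement on overlaps is sufficient
precisely for acyclic patterns \citep{vorobev1962},
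while the three pairwise marginals of three variables
can express arbitrary linear programs \citep{deloera2006}.
For integer-valued marginals, \citet{atserias2021} show that acyclicity
also separates polynomial time from NP-completeness.
For more general patterns, there are decomposition methods \citep{miranda2009,miranda2020},
and Markov chain methods that apply when the conditionals can be suitably ordered \citep{kuo2023}.
As far as we know, the patterns that need linear programming have not been characterised,
even for tables.

In high dimensions, tables must be replaced by succinct representations.
\citet{emerson2026} formalised the problem using arithmetic circuits,
and proved that it is PSPACE-complete for the pair $p(x|y)$, $p(y|x)$,
or co-NP-complete if all probabilities are non-zero.
This settles one pattern.
A modeller chooses the pattern, however, and needs to know what each choice costs.

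Our main result is a classification of all patterns.
We define a graph-theoretic property, \textit{solubility}.
For a soluble pattern, succinct compatibility is in PSPACE,
and a second test places it in the counting hierarchy or shows it to be PSPACE-complete.
For every other pattern, it is EXP-complete,
so that no polynomial-time algorithm exists, by the time hierarchy theorem.
For tables, soluble patterns are in NC and all others are P-complete.

We then give two further results.
The first adapts the classification to conditionals that must be defined for every conditioning event.
The second characterises solubility without reference to computation:
a pattern is soluble iff compatibility can be expressed using polynomial equations alone.

\section{Patterns of Conditional Distributions}

\begin{defn}
A \textbf{pattern} is a finite set $V$ of variables and a finite list of \textbf{terms} $c=(A_c|B_c)$,
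where the \textbf{head} $A_c$ and \textbf{tail} $B_c$ are disjoint subsets of $V$.
The \textbf{scope} of $c$ is $S_c=A_c\cup B_c$, and each variable must lie in some scope.
A term is a \textbf{filter} if its head is empty, and is \textbf{proper} otherwise.
\end{defn}

\begin{defn}
An \textbf{instance} gives each variable a finite alphabet,
and each term a function $p_c(x_{A_c}|x_{B_c})\geq0$.
Each \textbf{row}, obtained by fixing $x_{B_c}$, must sum to $1$ or to $0$.
A distribution $\pi$ \textbf{obeys} $p_c$ if its marginals satisfy
\begin{equation}
\pi(x_{S_c})=p_c(x_{A_c}|x_{B_c})\,\pi(x_{B_c})
\label{eqn:obey}
\end{equation}
for all $x_{S_c}$.
A \textbf{joint} is a distribution over all the variables that obeys every $p_c$.
The instance is \textbf{weakly compatible} if it has a joint,
and \textbf{strongly compatible} if it has a joint with $\pi(x_{B_c})>0$ for every non-zero row.
\end{defn}

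For the pattern $(x|y),(y|x)$, these are the definitions of \citet{emerson2026},
including the convention that a zero row declares its conditioning event impossible.
Instances without zero rows are treated in \S\ref{sec:total}.
A term with an empty tail is a marginal, written $(x)$.
A filter has entries $0$ or $1$, and simply lists the permitted assignments to its scope.
We include filters because they arise in the proofs, even if the original pattern has none.

The pattern is always fixed.
In the \textit{tabular} problem, the input lists all entries as fractions in binary.
In the \textit{succinct} problem, variable $v$ has alphabet $\{0,1\}^{n_v}$,
and each $p_c$ is a tractable circuit in Emerson's sense.
This is an arithmetic circuit that outputs a numerator and denominator,
where no node value has more bits than the size of the circuit.
Such circuits can be evaluated in polynomial time,
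and with padding they can simulate any polynomial-time computation.
The condition on row sums is a promise.
In reductions we freely use any efficiently recognisable set of strings as an alphabet,
setting all entries that involve other strings to zero.

\section{The Compatibility Problem for a Fixed Pattern}

Let $G$ be the graph on $V$ in which two variables are adjacent if they share a scope.
Connectedness of a set $H\subseteq V$ refers to $G$,
and $N(H)$ is the set of vertices outside $H$ with a neighbour in $H$.
We need two relations between terms.
Informally, the first records when one term can constrain another,
and the second records when one term supplies everything that another conditions on.

\begin{defn}
The \textbf{territory} $K_c$ of a proper term $c$ is the component of $G-B_c$ containing $A_c$.
We say that $c$ \textbf{sees} $d$ if $K_c$ meets $S_d$.
For any two terms, $c$ \textbf{feeds} $d$ if $B_d\subseteq S_c$.
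A \textbf{block} is a strongly connected component of the proper terms under seeing.
\end{defn}

For a set of terms $\cC$, write $U(\cC)$ for the union of their scopes,
and $I(\cC)$ for the intersection of their tails.
The \textit{torso} of $\cC$ is the graph on $U(\cC)$ in which two variables are adjacent
if $G$ has a path between them with no interior vertex in $U(\cC)$.

\begin{defn}
A pattern is \textbf{soluble}\footnote{%
The name is borrowed from a related use for influence diagrams \citep{lauritzen2001}.}
if every block $\cC$ satisfies both of the following:
\begin{itemize}
\item[(F)] $\cC$ is strongly connected under feeding;
\item[(T)] the torso of $\cC$ is chordal, and each of its cliques lies in the scope of a term of $\cC$.
\end{itemize}
A \textbf{root} of a block $\cC$ is a term of $\cC$ whose tail equals $I(\cC)$.
\end{defn}

These conditions can be checked in time polynomial in the size of the pattern,
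since the maximal cliques of a chordal graph can be listed efficiently.
We have the following result.

\begin{thm}
Fix a pattern. Succinct strong (weak) compatibility is:
\begin{itemize}
\item[(a)] in the counting hierarchy, if the pattern is soluble and every block has a root;
\item[(b)] PSPACE-complete, if the pattern is soluble and some block has no root;
\item[(c)] EXP-complete, if the pattern is not soluble.
\end{itemize}
Tabular strong (weak) compatibility is, respectively, in uniform $\mathrm{TC}^0$, in NC, and P-complete.
\label{thm:main}
\end{thm}

Some examples are shown below. Each consists of a single block.

\begin{center}
\begin{tabular}{lll}
Pattern & Outcome of the test & Case\\
\hline
$(x),(y|x),(x|y)$ & has a root & (a)\\
all $(x_i|x_B)$ with $i\notin B$ & has a root & (a)\\
all $(x_i|x_{V\setminus\{i\}})$, where $|V|\geq2$ & no root & (b)\\
$(x_i|x_j),(x_j|x_i)$ along the edges of a tree & no root & (b)\\
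the same, for a connected graph with a cycle & (T) fails & (c)\\
all $(x_i|x_{V\setminus\{i,j\}})$ with $i\neq j$, where $|V|\geq3$ & (T) fails & (c)\\
$(x),(x|y)$ & (F) fails & (c)\\
$(y|x),(x|y,z)$ & (F) fails & (c)
\end{tabular}
\end{center}

The upper bounds are proved in \S\ref{sec:upper}, by eliminating one block at a time.
Condition~(F) lets a Markov chain find the possible marginals of a block,
and condition~(T) lets us glue them together.
The lower bounds are proved in \S\ref{sec:pspace}--\ref{sec:exp}.
The main steps are to show that every insoluble pattern contains one of three kinds of obstruction,
and that each obstruction can express an EXP-hard transport problem.

We begin with two lemmas used throughout.
A term \textit{generates} a set $H\subseteq V$ if its head meets $H$ and its tail does not.
If $c$ generates a connected set $H$, then $H\subseteq K_c$ and $B_c\subseteq N(H)$.

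\begin{lem}
Let $\cC$ be a block, and let $K$ be the union of its territories.
Then $K$ is connected and disjoint from $I(\cC)$,
and both $U(\cC)\setminus K$ and $N(K)$ lie in $I(\cC)$.
If a connected set $H$ meets $U(\cC)$ and avoids $I(\cC)$, then only terms of $\cC$ can generate $H$.
\label{lem:block}
\end{lem}

\begin{proof}
Each $K_c$ avoids $B_c$, so $K$ avoids $I(\cC)$.
If $c$ sees $d$, then the clique $S_d$ meets $K_c$.
Hence $K_c\cup K_d$ is connected, and $S_d\subseteq K_c\cup B_c$.
The first fact shows that $K$ is connected.
The second shows that a variable in $B_d\setminus K$ also lies in $B_c$,
and so, by strong connectivity, in every tail of $\cC$.
All heads of $\cC$ lie in $K$, and $N(K_c)\subseteq B_c$, which gives both inclusions.

It follows that $H$ meets $K$ and avoids $N(K)$, so $H\subseteq K$.
Suppose $d$ generates $H$.
Then $S_d$ meets $K$, so a term of $\cC$ sees $d$.
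Also $K_d\supseteq H$ meets $U(\cC)$, so $d$ sees a term of $\cC$.
Thus $d\in\cC$.
\end{proof}

\begin{lem}
Let $\cD$ be a set of terms that is strongly connected under feeding.
If $H$ avoids some tail of $\cD$ and meets some scope of $\cD$, then a term of $\cD$ generates $H$.
\label{lem:generate}
\end{lem}

\begin{proof}
Follow a feeding path from a term whose tail avoids $H$ to a term whose scope meets $H$.
Take the first term on this path whose scope meets $H$.
It is either the initial term, or its tail lies in the preceding scope.
In both cases its tail avoids $H$.
\end{proof}

\subsection{Proof of upper bound: Soluble Patterns are in PSPACE}
\label{sec:upper}

Let $\Sigma$ be the union of the supports of all joints.
Equation~\eqref{eqn:obey} is linear in $\pi$, so joints can be averaged.
An instance is therefore weakly compatible iff $\Sigma\neq\emptyset$,
and strongly compatible iff, in addition, the tail assignment of each non-zero row extends to a point of $\Sigma$.
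For any pattern, $\Sigma$ can be found by linear programming,
which puts the tabular problem in P and the succinct problem in EXP.

Now suppose the pattern is soluble.
If every term is a filter, $\Sigma$ is the set of assignments passing all the filters.
We reach this situation by replacing blocks with filters, without changing~$\Sigma$.

Choose a block $\cC$ that sees no proper term outside itself.
Write $U=U(\cC)$ and $I=I(\cC)$, and let $K$ be as in Lemma~\ref{lem:block}.
Any term whose scope meets $K$ is in $\cC$ or is a filter, and its scope lies in $K\cup I$.
Let $J$ be the set of assignments to $K\cup I$ that pass all filters meeting $K$,
and let $J_c$ be the projection of $J$ to $S_c$.

Any assignment $x_U$ with $x_{S_c}\in J_c$ for all $c\in\cC$ extends to a point of $J$.
To see this, consider a filter meeting $K$.
If its scope lies in $U$, then it lies in some $S_c$ by~(T), so $x_U$ passes it.
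Otherwise its scope lies in $W\cup N(W)$, for a component $W\subseteq K$ of $G-U$.
The set $N(W)$ is a clique of the torso, so it lies in some $S_c$.
A point of $J$ extending $x_{S_c}$ then supplies values on $W$ that pass every filter meeting $W$.
These values can be chosen separately for each~$W$.

Call a family $m=(m_c)_{c\in\cC}$ of distributions on the scopes \textit{consistent}
if each $m_c$ obeys $p_c$ and is supported in $J_c$,
and any two have the same marginal on their common variables.
By~(T), the scopes form a chordal and conformal hypergraph.
They can therefore be ordered so that the intersection $Z_c$ of each $S_c$ with the union of the earlier scopes
lies in a single earlier scope \citep{beeri1983}.
For a consistent family, the usual product $\prod_c m_c(x_{S_c\setminus Z_c}|x_{Z_c})$
is then a distribution on $U$ with marginals $m_c$.
Extending $x_U$ to a uniformly random point of $J$ gives a distribution $\sigma_m$ on $K\cup I$, with support
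\begin{equation}
\{x\in J \mid m_c(x_{S_c})>0\textrm{ for all }c\in\cC\}.
\label{eqn:support}
\end{equation}
Let $\Sigma_c$ be the union of the supports of $m_c$ over all consistent families.

\begin{lem}
Replacing each $c\in\cC$ by the filter on $S_c$ that permits $\Sigma_c$ does not change $\Sigma$.
\label{lem:eliminate}
\end{lem}

\begin{proof}
The marginals of an old joint form a consistent family, so an old joint is also a new joint.
Conversely, let $\pi'$ be a new joint.
The sets $\Sigma_c$ are then non-empty,
and by averaging we can choose a consistent family $m$ whose supports are exactly these sets.
By~\eqref{eqn:support}, $\pi'(x)>0$ implies $\sigma_m(x_{K\cup I})>0$.
Hence
\[
\pi(x)=\pi'(x_{V\setminus K})\,\sigma_m(x_K|x_I)
\]
is a well-defined distribution, whose support contains that of $\pi'$.
It obeys all terms that avoid $K$, since their marginals are unchanged.
It passes all filters that meet $K$, by the definition of $J$.
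Finally, its marginal on $K\cup I$ is $\sigma_m$ multiplied by a function of $x_I$.
Since $I\subseteq B_c$ for each $c\in\cC$, this preserves~\eqref{eqn:obey}.
So $\pi$ is an old joint.
\end{proof}

The replacement leaves $G$ unchanged, and so it preserves the other blocks, their torsos and their roots.
We can therefore repeat it until only filters remain.

To compute the sets $\Sigma_c$, we define a Markov chain.\footnote{%
This is a random-scan relative of partially collapsed Gibbs sampling \citep{vandyk2008}.
\citet{kuo2023} use cyclic update orders satisfying a feeding condition,
and compare the resulting stationary distributions to check compatibility.}
Its states are pairs $(c,s)$, where $c\in\cC$ and $s$ is an assignment to $S_c$,
together with an absorbing failure state.
From $(c,s)$, choose uniformly a term $d\in\cC$ that $c$ feeds, writing $\tau(c,d)$ for its probability.
Keep the values of $s$ on $B_d$, and draw values on $A_d$ from $p_d$.
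If the required row is zero, move to the failure state.

By~(F), $\tau$ has a unique stationary distribution $\lambda$, with all $\lambda_c>0$.
For each recurrent class $E$ other than failure,
the stationary distribution on $E$ thus has the form $\lambda_c m^E_c(s)$,
where each $m^E_c$ is a distribution.
It obeys $p_c$, because every step into $c$ draws the head from $p_c$.

\begin{lem}
$\Sigma_c$ is the union of the supports of $m^E_c$, over those $E$ for which $m^E$ is consistent.
\label{lem:chain}
\end{lem}

\begin{proof}
Let $m$ be a consistent family.
Its members obey their terms and agree on overlaps, so
\begin{equation}
\sum_c\lambda_c\,\tau(c,d)\,m_c(s_{B_d})\,p_d(s_{A_d}|s_{B_d})=\lambda_d\,m_d(s),
\label{eqn:stationary}
\end{equation}
where the sum is over the terms feeding $d$.
Thus $\lambda_c m_c(s)$ is stationary, and $m$ is a convex combination $\sum_E\alpha_E m^E$.
It is enough to show that $m^E$ is consistent whenever $\alpha_E>0$.

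Take $x$ in the support of $\sigma_m$.
Each state $(c,x_{S_c})$ has positive stationary probability, so it is recurrent.
If $c$ feeds $d$, the chain can step from $(c,x_{S_c})$ to $(d,x_{S_d})$.
By~(F), these states therefore all lie in one class $E(x)$.
For each $c$, the event $E(x)=E$ is then the same as the event $(c,x_{S_c})\in E$.
Conditioning $\sigma_m$ on this event gives a single distribution on $J$ whose marginals are the $m^E_c$.
So $m^E$ is consistent.
\end{proof}

Finding the families $m^E$ requires only graph reachability and the solution of non-singular rational linear systems.
Both are in NC \citep{borodin1983}, as are the projections and consistency tests.
The number of blocks is fixed, so the tabular problem is in NC, and hence in polylogarithmic space.
A succinct instance describes exponentially large tables, whose entries can be recomputed on demand.
The succinct problem is therefore in PSPACE.

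If $\cC$ has a root $c_0$, the Markov chain is unnecessary.
Conditioning $\sigma_m$ on $x_I$ shows that every consistent family
is a mixture of consistent families that fix the value of $x_I$.
For each value there is at most one such family.
The distribution $m_{c_0}$ must be the corresponding row of $p_{c_0}$,
and whenever $c$ feeds $d$, we must have $m_d(s)=p_d(s_{A_d}|s_{B_d})\,m_c(s_{B_d})$.
By~(F), this determines the whole family.
Computing and testing these candidates takes a fixed number of rounds of iterated rational addition and multiplication,
which are in DLOGTIME-uniform $\mathrm{TC}^0$ \citep{hesse2002}.
Applied to a succinct instance, this gives uniform threshold circuits of constant depth and exponential size,
which can be evaluated in the counting hierarchy \citep[as in][]{allender2009}.
This proves all the upper bounds.

\subsection{Proof of lower bound: Blocks without Roots are PSPACE-hard}
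\label{sec:pspace}

Each reduction below produces an instance together with a set $\Omega$ of assignments,
whose projections are decidable in polynomial time.
Each $p_c$ is positive exactly on the projection of $\Omega$ to $S_c$.
For a yes-input there is a joint with support $\Omega$, and for a no-input there is no joint.
This proves hardness for strong and weak compatibility together.
It also means that extra filters and repeated terms do not matter:
we set a filter to the projection of $\Omega$, and give repeated terms the same function.

To move between patterns, we let several variables hold copies of the same information.

\begin{defn}
Let $H_1,\dots,H_r$ be non-empty connected subsets of $V$, which may overlap.
For $S\subseteq V$, write $S^*=\{j\mid H_j\cap S\neq\emptyset\}$.
The resulting \textbf{minor} has variables $1,\dots,r$,
and for each term $c$, a term $c^*$ with scope $S_c^*$ and tail $B_c^*$.
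\end{defn}

Thus $j$ is in the head of $c^*$ iff $c$ generates $H_j$.
If $c$ feeds $d$, then $c^*$ feeds $d^*$.

\begin{lem}
Strong (weak) compatibility for a minor reduces to the same problem for the original pattern.
The reduction only copies entries and inserts zeroes.
\label{lem:minor}
\end{lem}

\begin{proof}
Write $\omega_1,\dots,\omega_r$ for the values of the variables of the minor.
Let the value of $v\in V$ be a tuple, with a copy of $\omega_j$ for each $j$ such that $v\in H_j$.
If the copies within $x_{S_c}$ agree, let $p_c$ take the corresponding value of $p_{c^*}$, and otherwise let it be $0$.
When the copies within a tail agree, the agreeing extensions to the scope
correspond bijectively to assignments to the head of $c^*$, so the row sum is preserved.
All other rows are zero.

In any joint, copies agree within each scope, hence along each edge of $G$,
and hence throughout each connected set $H_j$.
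So joints of the two instances correspond bijectively, as do their non-zero rows.
\end{proof}

\begin{lem}
If a soluble pattern has a block without a root,
it has a minor whose proper terms are $(x|y)$ and $(y|x)$, possibly repeated.
\label{lem:unrooted}
\end{lem}

\begin{proof}
Let $\cC$ be the block, with $K$ as in Lemma~\ref{lem:block}.
Every tail strictly contains $I(\cC)$, and so meets $K$.
Let $H$ be a minimal connected subset of $K$ that meets every tail of $\cC$.
It avoids $I(\cC)$, so it has at least two elements.
Take two leaves $u,v$ of a spanning tree of $H$,
and form the connected sets $H_x=H\setminus\{u\}$ and $H_y=H\setminus\{v\}$.

By minimality, one tail meets $H$ only at $u$, and another only at $v$.
So each of $H_x$ and $H_y$ avoids a tail of $\cC$ and meets a scope of $\cC$.
By Lemmas~\ref{lem:block} and~\ref{lem:generate}, each is generated by some term, and only by terms of $\cC$.
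Every tail of $\cC$ meets $H_x\cup H_y$, so a term that generates one of the two sets conditions on the other.
\end{proof}

This pair of terms is PSPACE-hard by \citet[Theorem~2]{emerson2026}.
We give a short proof in the form required above.
It uses a standard configuration graph \citep[compare][]{papadimitriou1986},
which we will need again in \S\ref{sec:transport}.

\begin{lem}
Given an input $\xi$, let $g$ be a function between strings of polynomial length, computable in space polynomial in $|\xi|$.
There is a rooted forest of bounded degree, with a distinct vertex $\mathrm{in}(a)$ for each argument
and a distinct root $\mathrm{out}(b)$ for each possible value,
such that $\mathrm{in}(a)$ lies in the tree of $\mathrm{out}(g(a))$.
Its vertices have polynomial length.
They can be recognised and counted, and their neighbours and labels found, in polynomial time.
\label{lem:forest}
\end{lem}

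\begin{proof}
Take a deterministic one-tape machine for $g$, with a tape of fixed polynomial length,
whose halting configuration depends only on $\xi$ and the output.
Let $z^+$ be the successor of configuration $z$, or $z$ itself if there is none.
Each configuration has boundedly many predecessors, which are easily listed.
Let $T$ be the number of configurations.
Use the vertices $(z,t)$ for $0\leq t\leq T$, and join $(z,t)$ to $(z^+,t+1)$ for $t<T$.
Each tree has exactly one vertex at time $T$, which is its root.
Let $\mathrm{in}(a)$ be the initial configuration at time $0$,
and $\mathrm{out}(b)$ the halting configuration at time $T$.
\end{proof}

Apply this to a PSPACE decision procedure, with start vertex $s$,
accepting root $r_1$ and rejecting root $r_0$.
Join all the roots in a path that begins $r_1,r_0$ and continues in lexicographic order.
Add an edge $sr_0$, and call the two edges $r_1r_0$ and $sr_0$ special.
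Let $x$ range over vertices and $y$ over edges, with $\Omega$ the set of incident pairs.
Let $p(y|x)$ be uniform over the edges at $x$.
Let $p(x|y)$ be uniform over the ends of $y$,
except that $r_0$ has probability $\frac23$ on each special edge.

In a joint, all incident pairs at $x$ have the same probability $\gamma(x)$.
The remaining constraints are that $\gamma$ is constant across ordinary edges,
and $\gamma(r_0)=2\gamma(r_1)=2\gamma(s)$.
The ordinary edges form two components, containing $r_1$ and $r_0$ respectively.
If the machine accepts, $s$ lies with $r_1$, and there is a positive solution.
If it rejects, $s$ lies with $r_0$, which forces $\gamma=0$.
Together with Lemmas~\ref{lem:minor} and~\ref{lem:unrooted}, this proves case~(b).

\subsection{Proof: Succinct Transport is EXP-hard}
\label{sec:transport}

\begin{defn}
A \textbf{transport instance} consists of positive distributions $\mu$ on $\cA$ and $\nu$ on $\cB$,
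and a relation $R\subseteq\cA\times\cB$ with no empty row or column.
It is a yes-instance if some coupling of $\mu$ and $\nu$ has support exactly $R$,
and a no-instance if no coupling is supported within $R$.
In a \textbf{succinct} transport instance, $|\cA|$ and $|\cB|$ are given in binary,
and circuits recognise $\cA$ and $\cB$, evaluate $\mu$ and $\nu$,
and list the boundedly many elements in each row and column of~$R$.
\end{defn}

\begin{lem}
Distinguishing yes-instances from no-instances is P-hard for tables, and EXP-hard for succinct instances.
\label{lem:transport}
\end{lem}

The second claim does not follow by simply scaling up the first.
Hard flow problems use very long numbers, and after scaling up these have exponentially many digits,
which a tractable circuit cannot output.
We split each long number into many short fractions with prime denominators.
The numerators are computable in polynomial space,
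so we can use Lemma~\ref{lem:forest} to make the network itself deliver each fraction to the correct place.

\begin{proof}
\textit{Step 1: a network without capacities.}
Deciding whether a network with binary integer capacities admits a flow of a given integer value $k$
is P-complete under logspace many-one reductions \citep{lengauer1990}.
We convert such a network, without loops, into one with no capacities and with integer supplies $\beta_v$ summing to zero.
Here a feasible flow is a non-negative flow whose outflow minus inflow at each $v$ is $\beta_v$.
Start with supply $k$ at the source and $-k$ at the sink.
Replace each arc $u\to v$ of capacity $\kappa$ by a new node $e$ of supply $-\kappa$,
with arcs $u\to e$ and $v\to e$, and add $\kappa$ to $\beta_v$.
The two new arcs carry the original flow and the unused capacity, so feasibility is preserved.

If there are now $m$ arcs, replace $\beta_v$ by $(m+1)\beta_v+\mathrm{outdeg}(v)-\mathrm{indeg}(v)$.
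A feasible flow $f$ becomes the strictly positive feasible flow $(m+1)f+1$.
If there was no feasible flow, then by the max-flow min-cut theorem
some set of nodes with no outgoing arc had total supply at least $1$.
Its new total is at least $(m+1)-m>0$, so there is still no feasible flow.

For a language in EXP, pad the input $\xi$ to exponential length and apply this logspace reduction.
For some polynomial $\ell$ in $|\xi|$, the network has at most $2^\ell$ nodes and arcs,
and each $\beta_v$ has at most $2^\ell$ bits.
Every bit of its description is computable in polynomial space.
Fix a node $o$.
By adding isolated nodes, and loops at $o$, we can assume exactly $2^\ell$ nodes and $2^\ell$ arcs.

\textit{Step 2: short fractions.}
Let $Q$ be the product of the primes up to $P$.
By Chebyshev's bound, we can take $P=2^{\ell+O(1)}$ so that $Q\geq4|\beta_v|$ for all $v$.
For each prime $q\leq P$, let $k_{v,q}\in\{0,\dots,q-1\}$ be the residue of $\beta_v(Q/q)^{-1}$ modulo $q$.
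By the Chinese remainder theorem, there is an integer $k_{v,1}$ such that
\begin{equation}
\frac{\beta_v}{Q}=k_{v,1}+\sum_{q\leq P\textrm{ prime}}\frac{k_{v,q}}{q}.
\label{eqn:crt}
\end{equation}
Each residue is computable in polynomial space,
by running through the bits of $\beta_v$ and the other primes while working modulo $q$.
The left side of~\eqref{eqn:crt} has absolute value at most $\frac14$,
so $-k_{v,1}$ is the integer nearest to the sum.
Hence $|k_{v,1}|\leq P$, and we can find $k_{v,1}$ in polynomial space by approximating the sum to within $\frac18$.
For composite $q$, set $k_{v,q}=0$.

Create a \textit{parcel} of weight $1/q$ for every triple $(v,q,i)$ with $1\leq q\leq P$ and $1\leq i\leq qP$.
The total weight is the integer $2^\ell P^2$.
Each parcel adds its weight to the supply at an origin, and subtracts it at a destination.
If $i\leq|k_{v,q}|$, it goes from $v$ to $o$ when $k_{v,q}>0$, and from $o$ to $v$ when $k_{v,q}<0$.
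All other parcels go from $o$ to $o$.
By~\eqref{eqn:crt}, the resulting supply at each $v\neq o$ is $\beta_v/Q$.
The same holds at $o$, since supplies sum to zero.

\textit{Step 3: routing.}
Give each arc and each parcel two labelled ends,
and let $g$ map each end to the node at which it lies.
This function is computable in polynomial space, so Lemma~\ref{lem:forest} provides a forest, say with $n$ vertices.
Form a network $\Gamma$ on these vertices, with arcs in both directions along every forest edge.
For each original arc, with ends $a$ and $a'$, add the arc $\mathrm{in}(a)\to\mathrm{in}(a')$.
For each parcel of weight $1/q$, with origin end $a$ and destination end $a'$,
set $s(\mathrm{in}(a))=1/q$ and $d(\mathrm{in}(a'))=1/q$.
Let $s$ and $d$ be zero elsewhere, and give $\Gamma$ the supplies $s-d$.

The network $\Gamma$ has bounded degree, and its arcs and supplies are computable in polynomial time.
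Contracting each tree recovers the original network with supplies $\beta/Q$, plus isolated nodes of supply zero.
So if $\Gamma$ has a feasible flow, the original network has one too.
Conversely, a positive feasible flow on the original network, divided by $Q$, extends to a positive feasible flow on $\Gamma$.
The imbalances within each tree sum to zero and can be routed along the tree,
and we can then add $1$ in both directions on every forest edge.

We also need a bound on this flow.
Cancelling cycles gives a feasible flow with inflow at most $\sum s\leq n$ at every vertex.
A convex combination, with small weight on the positive flow,
is then positive and has every inflow below $M=n+1$.

\textit{Step 4: transport.}
Let $\cA$ and $\cB$ both be the vertex set of $\Gamma$, and let $R$ consist of the arcs and the diagonal.
Consider non-negative matrices supported in $R$, with row sums $M+s$ and column sums $M+d$.
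The off-diagonal entries of such a matrix form a feasible flow.
Conversely, the positive flow above gives such a matrix with support exactly $R$,
where each diagonal entry is $M+d$ minus the inflow.
Dividing the row and column sums by their total $Mn+2^\ell P^2$ gives $\mu$ and $\nu$,
which are computable in polynomial time.

For tables, omit the padding and Steps 2 and 3.
Apply Step~4 directly, with $s$ and $d$ the positive and negative parts of $\beta$,
with $M=1+\sum s$, and dividing by the resulting total.
\end{proof}

\subsection{Proof of lower bound: Insoluble Patterns are EXP-hard}
\label{sec:exp}

We first identify the obstructions.
The first half of the proof uses a family of pairwise touching connected sets,
an idea from the theory of tree-width \citep{seymour1993}.
Two sets \textit{touch} if they intersect or are joined by an edge.

\begin{lem}
Every insoluble pattern has a minor of one of the following kinds:
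\begin{itemize}
\item[(1)] the proper terms are $(x)$ and $(x|z)$, possibly repeated;
\item[(2)] the proper terms are $(y|x)$ and $(x|y,z)$, possibly repeated;
\item[(3)] there are $r\geq2$ variables, and a set $\cD^*$ of terms that includes all proper terms,
is strongly connected under feeding, and whose maximal scopes are exactly the sets of $r-1$ variables;
if $r=2$, there is also a filter on both variables.
\end{itemize}
\label{lem:obstruction}
\end{lem}

\begin{proof}
Let $\cC$ be a block that violates (F) or (T).
Among the strongly connected components of $\cC$ under feeding,
choose one, $\cD$, that feeds no other term of $\cC$.
Write $U=U(\cD)$, and call a set a \textit{face} if it lies in a scope of $\cD$.
By the choice of $\cD$, no term of $\cC\setminus\cD$ has a face as its tail.
Also, every scope of $\cD$ contains $I(\cC)$.

\medskip
\textit{Case A: $\cD$ violates (T).}
We first find pairwise touching connected sets, each meeting $U$, such that no face meets them all.
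If some edge $uv$ of the torso of $\cD$ is not a face,
take a path that witnesses this edge, and split it into $\{v\}$ and the rest.
Otherwise, every edge of the torso is an edge of $G$.
If some clique is not a face, take its singletons.
Failing this, the torso has a chordless cycle $v_1,\dots,v_k$ with $k\geq4$,
and we take $\{v_1\}$, $\{v_2\}$ and $\{v_3,\dots,v_k\}$.

For each $d\in\cD$, one of these sets avoids $S_d$.
Enlarge it to the component of $G-S_d$ that contains it.
These components pairwise touch, each meets $U$, and no face meets them all.
Let $H_1,\dots,H_r$ be a minimal subfamily such that no face meets them all.
Then $r\geq2$, and we use the minor defined by these sets.

Each $H_j$ meets $U$ and avoids $I(\cC)$, so by Lemma~\ref{lem:block} any term generating it lies in $\cC$.
The tail of such a term lies in $N(H_j)$, which is a face, so the term lies in $\cD$.
Hence the image $\cD^*$ of $\cD$ includes all proper terms of the minor.
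It is strongly connected under feeding, and by minimality its maximal scopes are the sets of size $r-1$.
If $r=2$, some scope meets both $H_1$ and $H_2$, because they touch.
Its term is not in $\cD$, and so becomes a filter.
This is kind~(3).

\medskip
\textit{Case B: $\cD$ satisfies (T).}
Then $\cD\neq\cC$.
For $e\in\cC\setminus\cD$, the tail $B_e$ is a clique but not a face, so by~(T) it is not contained in $U$.
It therefore meets a unique component $W_e$ of $G-U$, and $S_e\subseteq W_e\cup N(W_e)$.

Since $\cC$ is a block, some $c\in\cD$ sees some $c'\in\cC\setminus\cD$. Put $W=W_{c'}$.
The connected set $K_c$ meets both $U$ and $W\cup N(W)$, so it contains a vertex $u\in N(W)$.
As $u\notin B_c$, we have $u\notin I(\cD)$.

Next, follow a seeing path in $\cC$ from $c'$ back to $c$.
At some step, a term $e$ with $W_e=W$ sees a term whose scope avoids $W$.
So $K_e$ is not contained in $W$.
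Since $A_e\subseteq W\cup N(W)$, there is a path $L$ in $K_e$ from $A_e$ to a vertex $v\in N(W)$,
with all its other vertices in $W$ (possibly $L=\{v\}$).
As $v\notin B_e$, we have $v\notin I(\cC)$.

For $w\in U$, let $D(w)$ be the union of the components of $G-U$, other than $W$, that are adjacent to $w$.
Define
\[
H_x=L\cup D(v),\qquad H_y=\{u\}\cup W\cup D(u),\qquad H_z=W.
\]
These sets are connected, meet $U(\cC)$, and avoid $I(\cC)$.
We consider the terms in four groups.
\begin{itemize}
\item A term outside $\cC$ generates none of the sets, by Lemma~\ref{lem:block}.
\item A term $f\in\cC\setminus\cD$ with $W_f\neq W$ generates none of them.
If its scope meets one of the sets, then that set contains $W_f$, and so meets its tail.
\item A term $f\in\cC\setminus\cD$ with $W_f=W$ has a tail that meets $H_y$ and $H_z$, so it can only generate $H_x$.
The term $e$ does generate $H_x$, because $B_e$ avoids both $L$ and $D(v)$.
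\item A scope of $\cD$ avoids $H_z$, can meet $H_x$ only at $v$, and can meet $H_y$ only at $u$.
\end{itemize}
If $v\notin I(\cD)$, a term of $\cD$ generates $H_x$ by Lemma~\ref{lem:generate},
and the minor on $H_x,H_z$ is of kind~(1).
If $v\in I(\cD)$, every tail of $\cD$ meets $H_x$.
Since $u\notin I(\cD)$, a term of $\cD$ generates $H_y$,
and the minor on $H_x,H_y,H_z$ is of kind~(2).
\end{proof}

By Lemmas~\ref{lem:minor} and~\ref{lem:transport},
it remains to express a transport instance $(\mu,\nu,R)$ in each kind of minor.

\paragraph{Kind (1).}
Let $z$ range over $R$, and $x$ over the disjoint union of $\cA$ and $\cB$.
Let $p(x|z)$ be uniform on the two ends of $z$,
and let $p(x)$ equal $\mu/2$ on $\cA$ and $\nu/2$ on $\cB$.
A distribution of $z$ defines a joint iff it is a coupling of $\mu$ and $\nu$.
The set $\Omega$ consists of the pairs where $x$ is an end of $z$.

\paragraph{Kind (2).}
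Use the same $x$ and $z$, and let $y$ be a bit with $p(y|x)=\frac12$.
Let $p(x|0,z)$ be the function $p(x|z)$ above, and let $p(x|1,z)$ be the function $p(x)$ above.
In any joint, $\pi(x|y{=}0)=\pi(x|y{=}1)=p(x)$, so $\pi(z|y{=}0)$ is a coupling.
Conversely, a coupling extends to a joint by taking $z$ to be uniform when $y=1$.
The set $\Omega$ consists of the triples where $y=1$ or $x$ is an end of $z$.

\paragraph{Kind (3), with $r=2$.}
Every proper term is a marginal on one variable, and both marginals occur, by Lemma~\ref{lem:generate}.
Set them to $\mu$ and $\nu$, and take $\Omega=R$.
Because of the filter on both variables, the joints are the couplings supported in $R$.

\paragraph{Kind (3), with $r\geq3$.}
We encode the instance in the marginals on $r-1$ variables,
and then show that the terms determine these marginals, whatever their tails may be.
Add a new symbol $\star$ to both $\cA$ and $\cB$, while still writing $\cA$ and $\cB$ for the original sets.
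Let $\deg(a)$ be the size of row $a$ of $R$, and define capacities
\[
\kappa(a,b)=
\begin{cases}
2|\cB|/\deg(a) & \textrm{if }(a,b)\in R\\
1 & \textrm{if }a=\star\textrm{ or }b=\star\\
0 & \textrm{otherwise.}
\end{cases}
\]
Give row $a$ the target sum $\mu(a)$, and row $\star$ the target $|\cB|+\frac12$.
Give column $b$ the target $\nu(b)+1$, and column $\star$ the target $\frac12$.
Each target lies strictly between $0$ and the corresponding sum of $\kappa$.
If a matrix $0\leq f\leq\kappa$ meets the targets, then row and column $\star$ force
$f(\star,\star)=\frac12$, $f(\star,b)=1$ and $f(a,\star)=0$.
Such matrices therefore correspond exactly to couplings supported in $R$.

Let the first two variables take the values $a$ and $b$, including $\star$, and let the other $r-2$ be bits.
The row and column targets have equal totals, so they are met by some real matrix $f$, ignoring the bounds.
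For any such $f$, define
\[
t(a,b,\omega_3,\dots,\omega_r)=\frac{1}{2^{r-3}\sum\kappa}\times
\begin{cases}
f(a,b) & \textrm{if $\omega_3+\dots+\omega_r$ is odd}\\
\kappa(a,b)-f(a,b) & \textrm{otherwise.}
\end{cases}
\]
Up to the normalising constant, summing out a bit gives $\kappa(a,b)$,
while summing out $a$ or $b$ gives a target, or the corresponding sum of $\kappa$ minus that target.
So for each proper subset $S$ of the variables, the marginal $t_S$ is a distribution that does not depend on $f$.
Its support is the projection of the set $\Omega^+$ of all assignments with $\kappa(a,b)>0$.
It is computable in polynomial time, since the rows of $\kappa$ indexed by $\cA$ all sum to $2|\cB|+1$,
and the columns of $R$ can be listed.

For $c\in\cD^*$, set $p_c=t_{S_c}/t_{B_c}$, with a zero row when the denominator vanishes.
Let $\Omega$ be $\Omega^+$ with two sets of points removed:
those with $a\neq\star$, $b=\star$ and odd parity,
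and those with $a=\star$, $b\neq\star$ and even parity.
Its projections to proper subsets of the variables agree with those of $\Omega^+$.
For a yes-instance, a coupling with support $R$ gives a matrix $f$ for which $t$ is a joint with support~$\Omega$.

Conversely, let $\pi$ be any joint.
Consider the Markov chain of \S\ref{sec:upper} for the terms $\cD^*$,
restricted to the closed set of states $(c,s)$ with $t_{S_c}(s)>0$.
The families $(t_{S_c})$ and $(\pi_{S_c})$ are both supported on these states, obey their terms, and agree on overlaps.
By~\eqref{eqn:stationary}, both give stationary distributions.

We claim that the stationary distribution is unique.
Call $\star$ the default value of the first two variables, and $0$ the default value of each bit.
Resetting any variables to their defaults preserves membership of $\Omega^+$.
At every step, the chain therefore has a positive probability of drawing default values for the whole head.
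Starting from any state, follow a feeding walk that visits every term of $\cD^*$ and ends at a fixed term,
always drawing defaults.
Each variable is absent from some scope along the walk, so no initial value survives,
and the final state has only default values.
One state is thus reachable from all others, which proves the claim.

Hence $\pi$ and $t$ have the same marginals on every set of $r-1$ variables.
The matrix $\pi(a,b,1,0,\dots,0)$, multiplied by $2^{r-3}\sum\kappa$,
then lies between $0$ and $\kappa$ and meets the targets.
So a coupling exists.

\medskip
All of these constructions take polynomial time for circuits, and logarithmic space for tables.
This proves case~(c), and completes the proof of Theorem~\ref{thm:main}.

\begin{rem*}
The pattern $(x),(x|z)$ remains EXP-complete when every probability is positive.
In the construction for kind~(1), let each unused string for $z$ repeat some used row.
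Then replace $p(x)$, and each row of $p(x|z)$, by its average with the uniform distribution on all strings.
This averaging does not change which distributions of $z$ give a joint.
In contrast, positivity makes $(x|y),(y|x)$ co-NP-complete \citep[Theorem~1]{emerson2026}.
\end{rem*}

\section{Compatibility without Zero Rows}
\label{sec:total}

A model often returns a distribution for every input, whether or not that input can occur.
This can change the problem.
For example, $(x),(y),(z|x,y)$ is insoluble, because zero rows in the last term can forbid pairs $(x,y)$.
Without zero rows, it is a Bayesian network, and is always compatible.
The following operation accounts for the difference.

\begin{defn}
The \textbf{core} of a pattern of proper terms is obtained by repeatedly deleting
a variable that lies in the head of one term and in no other scope.
A term is deleted when its head becomes empty, as is any variable left in no scope.
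\end{defn}

The core is empty iff the heads are disjoint and the dependencies from tails to heads are acyclic,
as in a Bayesian network.
Each example following Theorem~\ref{thm:main} is its own core.

\begin{thm}
Fix a pattern of proper terms, and consider succinct instances in which every row sums to~$1$.
If the core is empty, every instance is weakly compatible.
Otherwise, weak compatibility is co-NP-hard,
and it is in the counting hierarchy, PSPACE-complete, or EXP-complete,
according to whether the core falls under case (a), (b), or (c) of Theorem~\ref{thm:main}.
\label{thm:total}
\end{thm}

\begin{proof}
A variable that occurs only in the head of $c$ can be summed out of $p_c$.
Any joint for the smaller instance extends to the original one,
by drawing that variable from its conditional distribution under $p_c$.
A term with an empty head and no zero rows imposes no constraint.
This proves the claim for an empty core.
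It also gives the upper bounds, since the summations are in $\mathrm{TC}^0$ on tables.

For the lower bounds, we give the deleted variables one-element alphabets, and work with the core.
Our hard instances have zero rows that can be recognised in polynomial time,
and we now show how to remove these rows.
For each term $c$, choose a head variable $v_c$, and another term $d(c)$ whose scope contains $v_c$.
Extend the value of $v_c$ by a flag $\phi_c\in\{0,\dots,k\}$,
where $k$ exceeds the number of terms and $k+1$ is a power of two.
Each term $c$ sets every flag in its head to $0$, apart from $\phi_c$, and behaves as follows.
\begin{itemize}
\item If the original row is non-zero and all flags in the tail are $0$,
it uses the original row and sets $\phi_c=0$.
\item Otherwise, it gives the original head variables fixed values and makes $\phi_c$ non-zero.
If $c$ lies on a cycle of the map $d$, with predecessor $e$, and $v_e\in B_c$,
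it sets $\phi_c=(\phi_e\bmod k)+1$. If not, it sets $\phi_c=1$.
\end{itemize}
Every row now sums to $1$.
Suppose $\phi_c\neq0$ at a point in the support of a joint.
Then $v_c$ is not in the head of $d(c)$, so it is in the tail, and $\phi_{d(c)}\neq0$.
Continuing in this way, we reach a cycle of $d$ on which each flag is one more than the last, modulo $k$.
This is impossible, since the cycle is shorter than $k$.
So all flags vanish, and the joints are exactly those of the original instance.
This gives the lower bounds for cases (b) and~(c).

It remains to show co-NP-hardness in case~(a).
Suppose the heads of the core were disjoint.
Then $v_c\in B_{d(c)}$ for all $c$, and a cycle of $d$ lies within one block $\cC$.
Order $\cC$ from its root, so that each later term is fed by an earlier one.
By induction, each tail lies in the union of $I(\cC)$ and the earlier heads.
As $v_c\notin I(\cC)$, each $c$ on the cycle must come before $d(c)$, which is a contradiction.

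So some variable lies in two heads, and the minor on that variable alone contains two marginals.
Given a boolean formula, let these range over pairs of a truth assignment and a bit.
Make the first uniform.
Make the second the same, except that at falsifying assignments the bit has probabilities $\frac13$ and $\frac23$.
Any further marginals copy the first.
The instance is compatible iff the formula is a tautology.
Lemma~\ref{lem:minor} and the flag construction complete the reduction.
\end{proof}

\section{Algebraic Structure of Soluble Patterns}
\label{sec:alg}

For the pair $(x|y),(y|x)$, compatibility is decided by locating the zeroes
and comparing products of probabilities around loops \citep{slavkovic2006,emerson2026}.
For an acyclic pattern of marginals, it is decided by comparing sums \citep{vorobev1962}.
Neither criterion asks whether one quantity is larger than another.
For a cycle of marginals, on the other hand, inequalities such as Bell's are needed.
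We can now say exactly when a criterion of the first type exists.

\begin{defn}
Strong (weak) compatibility for a pattern is \textbf{equational} if, for each choice of finite alphabets,
there is a finite boolean combination of polynomial equations in the entries
that an instance satisfies iff it is strongly (weakly) compatible.
\end{defn}

\begin{thm}
Strong (weak) compatibility for a pattern is equational iff the pattern is soluble.
\label{thm:equational}
\end{thm}

\begin{proof}
For a soluble pattern, consider the algorithm of \S\ref{sec:upper}, which is also valid for real entries.
First branch on which entries are zero.
This determines the original filters, and the recurrent classes of each block.
By Cramer's rule, each $m^E_c$ is then a rational function of the entries,
with a known support and a non-vanishing denominator.
The only further tests on the entries ask whether these distributions agree on overlaps,
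and each such test is a system of polynomial equations.
The outcomes determine the new filters, and eventually $\Sigma$.
We obtain a finite decision tree that tests only equations.

For an insoluble pattern, take the transport instance with $\cA=\cB=\{0,1\}$ and
\[
R=\{(0,0),(0,1),(1,1)\},\qquad \mu=(\tfrac12,\tfrac12),\qquad \nu=(\theta,1-\theta),
\]
where $0<\theta<1$.
A coupling in $R$ must give $(0,1)$ probability $\frac12-\theta$.
So this is a yes-instance for $\theta<\frac12$, and a no-instance for $\theta>\frac12$.
The constructions in \S\ref{sec:exp} and Lemma~\ref{lem:minor} turn it into an instance of our pattern,
with fixed alphabets, whose entries are rational functions of $\theta$.
It is strongly compatible for $\theta<\frac12$, and not weakly compatible for $\theta>\frac12$.
However, a polynomial equation in these entries holds for all $\theta$ or for finitely many.
A finite boolean combination therefore holds on a finite or cofinite set, and cannot separate the two intervals.
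\end{proof}

If every tail is empty, the blocks correspond to the components of $G$ and (F) is automatic.
Condition~(T) then says that the scopes form an acyclic hypergraph, which is Vorob'ev's criterion.
Theorem~\ref{thm:equational} also shows that the boundary in Theorem~\ref{thm:main}
would remain meaningful even if PSPACE were equal to EXP.

\section{Discussion}

\citet{emerson2026} argues that high-dimensional models face a trade-off
between tractability, flexibility and coherence.
Our results show how the cost of checking coherence depends on which predictions a model offers.
Suppose the conditionals are flexible enough to simulate circuits, and are defined on every input.
By Theorem~\ref{thm:total}, unless $\mathrm{P}=\mathrm{NP}$,
weak compatibility can be checked efficiently only for patterns shaped like a Bayesian network,
where there is nothing to check.

Among the other patterns, small design choices have large effects.
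Treat each variable as a high-dimensional segment of the input.
Predicting one masked segment gives a PSPACE-complete problem,
while masking two of at least three segments and predicting them separately gives an EXP-complete one.
Translating in both directions between each language and a pivot is PSPACE-complete,
and adding one direct link between two other languages makes it EXP-complete.
Offering more predictions can also make coherence easier to check:
$(x),(x|y)$ is EXP-complete, but adding $(y|x)$ brings it into the counting hierarchy.
In this sense, a model that supplies its own posterior also supplies evidence of its own coherence.

Three limits of the classification should be noted.
First, case~(a) is an upper bound, and we have not located each such pattern within the counting hierarchy.
Second, Lemma~\ref{lem:transport} uses the freedom to give different entries different denominators.
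With a common denominator of polynomial length, the existence of a coupling becomes a succinct bipartite matching problem,
which is in PSPACE by the parallel algorithm of \citet{fenner2016}.
A classification for fixed-point probabilities would therefore need further distinctions.
Third, if all probabilities must be positive, our upper bounds still hold,
but the copying construction in Lemma~\ref{lem:minor} is unavailable.
Some patterns then become easier, while others remain EXP-complete.
Finding the boundary in the positive case is left open.

\begin{thebibliography}{99}

\bibitem[Allender et~al.(2009)]{allender2009}
E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen (2009).
On the complexity of numerical analysis.
\textit{SIAM Journal on Computing} 38.

\bibitem[Arnold et~al.(2004)]{arnold2004}
B.~C. Arnold, E.~Castillo, and J.~M. Sarabia (2004).
Compatibility of partial or complete conditional probability specifications.
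\textit{Journal of Statistical Planning and Inference} 123.

\bibitem[Arnold and Press(1989)]{arnold1989}
B.~C. Arnold and S.~J. Press (1989).
Compatible conditional distributions.
\textit{Journal of the American Statistical Association} 84.

\bibitem[Atserias and Kolaitis(2021)]{atserias2021}
A.~Atserias and P.~G. Kolaitis (2021).
Structure and complexity of bag consistency.
\textit{Proceedings of PODS}. arXiv:2012.12126.

\bibitem[Beeri et~al.(1983)]{beeri1983}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis (1983).
On the desirability of acyclic database schemes.
\textit{Journal of the ACM} 30.

\bibitem[Borodin et~al.(1983)]{borodin1983}
A.~Borodin, S.~Cook, and N.~Pippenger (1983).
Parallel computation for well-endowed rings and space-bounded probabilistic machines.
\textit{Information and Control} 58.

\bibitem[De~Loera and Onn(2006)]{deloera2006}
J.~A. De~Loera and S.~Onn (2006).
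All linear and integer programs are slim 3-way transportation programs.
\textit{SIAM Journal on Optimization} 17.

\bibitem[Emerson(2026)]{emerson2026}
G.~Emerson (2026).
On the complexity of the compatibility problem for succinctly encoded conditional distributions.
arXiv:2608.31120.

\bibitem[Fenner et~al.(2016)]{fenner2016}
S.~Fenner, R.~Gurjar, and T.~Thierauf (2016).
Bipartite perfect matching is in quasi-NC.
\textit{Proceedings of STOC}.

\bibitem[Hesse et~al.(2002)]{hesse2002}
W.~Hesse, E.~Allender, and D.~A.~M. Barrington (2002).
Uniform constant-depth threshold circuits for division and iterated multiplication.
\textit{Journal of Computer and System Sciences} 65.

\bibitem[Kuo and Wang(2023)]{kuo2023}
K.-L. Kuo and Y.~J. Wang (2023).
Iterative conditional replacement algorithm for conditionally specified models.
Preprint.

\bibitem[Lauritzen and Nilsson(2001)]{lauritzen2001}
S.~L. Lauritzen and D.~Nilsson (2001).
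Representing and solving decision problems with limited information.
\textit{Management Science} 47.

\bibitem[Lengauer and Wagner(1990)]{lengauer1990}
T.~Lengauer and K.~W. Wagner (1990).
The binary network flow problem is logspace complete for P.
\textit{Theoretical Computer Science} 75.

\bibitem[Miranda and Zaffalon(2009)]{miranda2009}
E.~Miranda and M.~Zaffalon (2009).
Coherence graphs.
\textit{Artificial Intelligence} 173.

\bibitem[Miranda and Zaffalon(2020)]{miranda2020}
E.~Miranda and M.~Zaffalon (2020).
Compatibility, desirability, and the running intersection property.
\textit{Artificial Intelligence} 283.

\bibitem[Morton(2013)]{morton2013}
J.~Morton (2013).
Relations among conditional probabilities.
\textit{Journal of Symbolic Computation} 50. arXiv:0808.1149.

\bibitem[Papadimitriou and Yannakakis(1986)]{papadimitriou1986}
C.~H. Papadimitriou and M.~Yannakakis (1986).
A note on succinct representations of graphs.
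\textit{Information and Control} 71.

\bibitem[Seymour and Thomas(1993)]{seymour1993}
P.~D. Seymour and R.~Thomas (1993).
Graph searching and a min-max theorem for tree-width.
\textit{Journal of Combinatorial Theory, Series B} 58.

\bibitem[Slavkovic and Sullivant(2006)]{slavkovic2006}
A.~B. Slavkovic and S.~Sullivant (2006).
The space of compatible full conditionals is a unimodular toric variety.
\textit{Journal of Symbolic Computation} 41.

\bibitem[van Dyk and Park(2008)]{vandyk2008}
D.~A. van Dyk and T.~Park (2008).
Partially collapsed Gibbs samplers: theory and methods.
\textit{Journal of the American Statistical Association} 103.

\bibitem[Vorob'ev(1962)]{vorobev1962}
N.~N. Vorob'ev (1962).
Consistent families of measures and their extensions.
\textit{Theory of Probability and Its Applications} 7.

\end{thebibliography}

\end{document}
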